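# Neuromorphic Best Response Can Need Exponentially More Neurons Below Onset Than Above

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many neurons neuromorphic decision dynamics need to realize best response. Utility is linear in $m$ action features, bounded evidence enters the same $m$ neurons that report the decision, and hidden neurons and constant biases are allowed. The answer changes at onset, the critical gain of the decision bifurcation. At or below onset, the number of neurons needed for arbitrary accuracy is, up to a constant factor, $m$ plus the size of the smallest linear program for the convex hull of the actions. With unrestricted gain, a family of binary action sets is realizable to accuracy $\varepsilon$ with size, weights, and settling time polynomial in $m/\varepsilon$ if and only if best response to unary integer evidence has polynomial-size circuits. The networks we construct are symmetric and settle from every initial state. For matchings on $n$ vertices, at a suitable accuracy of order $1/n$, polynomially many neurons suffice above onset and $2^{\Omega(n)}$ are necessary below it. In congestion games, agents that run these networks simultaneously play an approximate mixed Nash equilibrium outside a set of times of polynomial total length.

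## I. Introduction

An agent that picks a route, a set of tasks, or a schedule of non-interfering links chooses among actions built from shared parts. Its evidence concerns the parts, and the number of actions can be exponential in the number of parts. A decision mechanism for such an agent cannot keep one state per action. It must store the relations among actions in its couplings.

Sinhmar, Srivastava, and Leonard [1] proposed to obtain best response as an attractor of nonlinear opinion dynamics (NOD) [2], [3]. Their analysis treats actions on a ring and uses one neuron per action. It is local to the onset gain $\alpha_c$ at which indecision loses stability. They ask how to design couplings for other action geometries.

A more basic question underlies theirs. Controlled instability is the design principle of NOD [3], [4], and it is usually justified by sensitivity, tie breaking, and hysteresis. Best response, however, depends on evidence monotonically and without memory. One might therefore expect a network that stays below onset to compute it equally well.

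We prove that this expectation is false. We allow hidden neurons and arbitrary couplings, without prescribing a dominant eigenspace as [1] does, and ask which action geometries have small networks. Below onset, the dynamics have the power of linear programs. Above onset, they have the power of Boolean circuits.

Three bodies of earlier work are relevant. First, Hopfield and Tank used analog networks for combinatorial and linear optimization [5], [6], and Bruck and Goodman gave conditional limits for NP-hard problems [7]. Stable states of discrete symmetric networks can evaluate circuits [8], and continuous symmetric networks can simulate discrete computation from a prepared initial state [9]. We require more: correctness from every initial state, in polynomial time, with analog evidence applied to the output neurons themselves.

Second, Yannakakis related the size of linear programs to nonnegative rank [10]. Rothvoss [11] and Braun and Pokutta [12] proved the lower bounds for matching that we use. Hertrich and Loho [13] transferred such bounds to monotone and input-convex feedforward networks with piecewise linear units. Our networks are recurrent and smooth, and their weights have arbitrary signs. The separation we obtain is a dynamical counterpart of Razborov's separation of monotone from general circuits [14].

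Third, Fearnley, Goldberg, Hollender, and Savani [15] showed that the first-order conditions of a quadratic program can evaluate a piecewise linear circuit and backpropagate its gradient. We adapt that idea. Their weights vary geometrically along the circuit, whereas ours are polynomially bounded. This is what yields polynomial settling time.

The **contributions** are as follows.

(i) We determine, up to a constant factor, the number of neurons needed below onset to realize best response with arbitrary accuracy (Theorem 1).

(ii) We characterize the families of binary action sets that have polynomial realizations when the gain is unrestricted (Theorem 2).

(iii) We prove an exponential gap between the two regimes for matchings, with no complexity-theoretic hypothesis (Theorem 3).

(iv) We show that the constructed agents reach approximate mixed Nash equilibria of congestion games without taking turns (Proposition 1).

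Section II defines the model. Section III analyzes both regimes. Section IV treats matchings and games, and Section V concludes.

## II. Problem Formulation

### A. Problem Setup

An agent has a finite set $\mathcal A\subset[-1,1]^m$ of at least two actions. Given evidence $u\in[-1,1]^m$, action $x$ has utility $\langle u,x\rangle$. Write
$$P=\operatorname{conv}\mathcal A,\qquad h(u)=\max_{x\in\mathcal A}\langle u,x\rangle .$$
The action set is *binary* if $\mathcal A\subset\{-1,1\}^m$. In that case $x_e=1$ means that the action uses resource $e$.

The ring of [1] with dominant first harmonic is the case $m=2$ in which $P$ is a regular $K$-gon. There $u$ consists of the two critical Fourier coefficients of the evidence.

A vector $y$ is an *$\varepsilon$-best response* to $u$, for $0<\varepsilon\le1$, if
$$\operatorname{dist}_1(y,P)\le\varepsilon,\qquad \langle u,y\rangle\ge h(u)-\varepsilon, \tag{1}$$
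where $\operatorname{dist}_1$ is $\ell_1$ distance. Such a $y$ is within $\varepsilon$ of the mean of a mixed action with regret at most $2\varepsilon$. If one action $x^\star$ beats all others by a margin $\kappa$, then $\|y-x^\star\|_\infty\le\varepsilon+4\varepsilon/\kappa$.

We use two measures of the complexity of an action set.

- The *extension complexity* $\operatorname{xc}(P)$ is the least number of facets of a polytope that maps affinely onto $P$. Equivalently, it is the least number of inequalities in a linear description of $P$ with auxiliary variables.
- For binary $\mathcal A$, the *circuit complexity* $\mathsf C(B)$ is the least size of a Boolean circuit that maps every $u\in\{-B,\dots,B\}^m$ to a maximizing action.

### B. Neuromorphic Decision Dynamics

We use the dynamics of [1] with unit leak, unit time constant, and $S=\tanh$:
$$\dot z=-z+\tanh(\alpha Az+b),\qquad z\in[-1,1]^M. \tag{2}$$
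The cube is forward invariant, and an equilibrium exists for every $b$ by Brouwer's theorem.

**Assumption 1 (Evidence and readout).** Write $z=(y,w)$ with $y\in\mathbb R^m$. The decision is $y$, and the input is $b=c+\beta(u,0)$. The coupling $\alpha A$, the bias $c$, and the scalar $\beta>0$ do not depend on $u$.

As in [1], the neurons that receive evidence also carry the decision. No maximization is applied to the output, since that would itself be a best-response computation.

A network *$\varepsilon$-realizes* best response if (1) holds at every equilibrium, for every $u\in[-1,1]^m$. Its *weights* are $\beta$ and the entries of $\alpha A$ and $c$. It has *settling time* $t_0$ if (1) holds at all $t\ge t_0$, for every constant $u\in[-1,1]^m$ and every initial state in the cube.

Let $\lambda_{\max}$ be the largest eigenvalue of $(A+A^\top)/2$. The network is *below onset* if $\alpha\lambda_{\max}\le1$, and *above onset* otherwise. For the couplings of [1], below onset means $\alpha\le\alpha_c=1/\lambda_{\max}$. We do not assume that $A$ is symmetric unless we say so.

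## III. Analysis Below and Above Onset

### A. Networks from Quadratic Energies

Both of our constructions start from a quadratic polynomial $q$ on $\mathbb R^M$. Put $q_u(z)=q(z)-\langle u,y\rangle$ and choose
$$\alpha A=-\beta\nabla^2q,\qquad c=-\beta\nabla q(0). \tag{3}$$
The coupling is symmetric, and (2) becomes $\dot z=-z+\tanh(-\beta\nabla q_u)$. We measure the failure of first-order optimality on the cube by
$$\operatorname{gap}_u(z)=\max_{z'\in[-1,1]^M}\langle\nabla q_u(z),z-z'\rangle .$$

**Lemma 1 (Descent).** *The network (3) satisfies*
$$\langle\nabla q_u(z),\dot z\rangle\le-\operatorname{gap}_u(z)+M/\beta .$$
*This remains true if a disturbance of absolute value at most $1$ is added to each neuron's input.*

*Proof.* Let $g=\nabla q_u(z)$, so that $\operatorname{gap}_u(z)=\sum_j(g_jz_j+|g_j|)$. Then
$$\langle g,\dot z\rangle\le-\operatorname{gap}_u(z)+\sum_j|g_j|\bigl(1-\tanh(\beta|g_j|-1)\bigr).$$
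For $s\ge0$ we have $s(1-\tanh(s-1))=2s/(1+e^{2s-2})\le1$. Each term of the sum is therefore at most $1/\beta$. ∎

### B. Networks Below Onset and Linear Programs

For a polytope $Q$, write $h_Q(u)=\max_{y\in Q}\langle u,y\rangle$. The $\ell_1$ Hausdorff distance from $Q$ to $P$ is the maximum of $|h_Q-h|$ on $[-1,1]^m$. Let $D$ be the $\ell_1$ diameter of $P$ plus $2$.

**Theorem 1 (Size below onset).** *Under Assumption 1, the following hold.*

(i) *For every $\varepsilon$, a symmetric network below onset with $m+\operatorname{xc}(P)$ neurons $\varepsilon$-realizes best response.*

(ii) *If a network below onset with $M$ neurons $\varepsilon$-realizes best response, then some polytope $Q$ with $\operatorname{xc}(Q)=O(M\log 2M)$ lies within $\ell_1$ Hausdorff distance $5\sqrt{D\varepsilon}$ of $P$.*

(iii) *If at most $M$ neurons suffice below onset for every $\varepsilon$, then $\operatorname{xc}(P)\le10M$.*

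*Parts (ii) and (iii) allow arbitrary real weights and nonsymmetric couplings.*

Part (i) is a penalty construction in the spirit of [6]. The converse combines an identity of Tellegen type with the inequality behind Fitzpatrick's convex representation of monotone maps [16].

*Proof.* (i) Take a polytope with $\operatorname{xc}(P)$ facets that maps onto $P$. Scale its slacks into $[0,2]$ and subtract $1$ from each. This represents $P$ as the projection of $\mathcal L\cap[-1,1]^M$ onto the first $m$ coordinates, where $\mathcal L$ is an affine subspace and $M=m+\operatorname{xc}(P)$.

Apply (3) to $q=\Theta\operatorname{dist}_2(z,\mathcal L)^2$ with $\beta=M/\varepsilon$. The coupling is negative semidefinite. At an equilibrium, Lemma 1 and convexity give
$$q(z)-\langle u,y\rangle\le-h(u)+\varepsilon .$$
This implies the second inequality of (1), and also $\operatorname{dist}_2(z,\mathcal L)^2\le(2m+1)/\Theta$. By compactness of the cube, the first inequality of (1) holds for large $\Theta$, uniformly in $u$.

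(ii) *A bilinear identity.* Fix an equilibrium $z(u)$ for each $u$, with output $y(u)$. Put
$$\phi(s)=\operatorname{artanh}s-s,\qquad H=I-\alpha A .$$
Below onset, $(H+H^\top)/2=L^\top L$ for a square matrix $L$. The differences $\zeta=z(u)-z(0)$ and $\sigma=\phi(z(u))-\phi(z(0))$ satisfy the linear equation
$$\sigma+H\zeta=\beta(u,0). \tag{4}$$
For any solution $(u,\zeta,\sigma)$ of (4), whether or not it comes from an equilibrium, define
$$\bar y=(\zeta_1,\dots,\zeta_m),\qquad p=(\zeta,L\zeta),\qquad f=(\sigma,L\zeta)/\beta .$$
Given two solutions, pair each copy of (4) with the other solution's $\zeta$ and add. This gives
$$\langle u,\bar y'\rangle+\langle u',\bar y\rangle=\sum_{j=1}^{2M}(p_jf_j'+p_j'f_j). \tag{5}$$
In particular, $\langle u,\bar y\rangle=\sum_jp_jf_j$.

*Rectangles.* For solutions that come from equilibria, $(p_j,f_j)$ lies on a fixed increasing curve $\Gamma_j$ through the origin. The curve is a shifted and scaled graph of $\phi$ for $j\le M$, and a line for $j>M$. Along each of its two branches, the product of the coordinates increases continuously from $0$ to $\infty$.

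For $t>0$, let $R_j(t)$ be the axis-parallel rectangle whose opposite corners are the two points of $\Gamma_j$ with product $t$. It contains all points of $\Gamma_j$ with product at most $t$. We claim that
$$p_jf_j'+p_j'f_j\le p_j'f_j'+t \tag{6}$$
whenever $(p_j,f_j)\in R_j(t)$ and $(p_j',f_j')\in\Gamma_j$. Indeed, the left side is largest at the corner $(p^*,f^*)$ on the same branch as $(p_j',f_j')$. At that corner, (6) says $(p^*-p_j')(f^*-f_j')\ge0$, which holds because $\Gamma_j$ is increasing.

*The polytope.* Set $\delta=\sqrt{\varepsilon/D}$ and consider the levels
$$t=2^kD\delta/(2M),\qquad 0\le k\le\lceil\log_2 2M\rceil .$$
Let $C_j\subset\mathbb R^3$ be the convex hull of the sets $R_j(t)\times\{t\}$ over these levels. Define $Q$ as the set of points $y(0)+\bar y$ obtained from solutions of (4) for which there are numbers $t_j$ with
$$\|u\|_\infty\le\delta,\qquad (p_j,f_j,t_j)\in C_j,\qquad \sum_jt_j\le3D\delta . \tag{7}$$
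Each $C_j$ has $O(\log 2M)$ vertices, so $\operatorname{xc}(Q)=O(M\log 2M)$.

By (1), any two equilibrium outputs differ by at most $D$ in $\ell_1$. An equilibrium with $\|u\|_\infty\le\delta$ therefore has $\sum_jp_jf_j\le D\delta$, and all terms are nonnegative. Let $t_j$ be the smallest level that is at least $p_jf_j$. Then $t_j\le2p_jf_j+D\delta/(2M)$, so (7) holds and $y(u)\in Q$. Taking $u=\delta u'$ with $u'\in[-1,1]^m$ gives
$$h_Q(u')\ge h(u')-\varepsilon/\delta .$$

Conversely, take any solution satisfying (7), and let the primed solution come from the equilibrium at $u'$. Inequality (6) is affine in $(p_j,f_j,t)$, so it holds on $C_j$. Summing it and using (5) gives
$$\langle u',\bar y\rangle\le\langle u',\bar y'\rangle+3D\delta-\langle u,\bar y'\rangle\le\langle u',\bar y'\rangle+4D\delta .$$
Hence
$$h_Q(u')\le\langle u',y(u')\rangle+4D\delta\le h(u')+\varepsilon+4D\delta .$$
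Both errors are at most $5\sqrt{D\varepsilon}$.

(iii) Replace the last two conditions in (7) by $(p_j,f_j)\in R_j(D\delta)$. The resulting polytope $Q_\varepsilon$ is described by at most $8M+2m\le10M$ inequalities. The same calculation gives
$$-\varepsilon/\delta\le h_{Q_\varepsilon}-h\le\varepsilon+(2M+1)D\delta$$
on the cube, so $Q_\varepsilon\to P$ as $\varepsilon\to0$.

For each vertex $x$ of $P$, choose $x_\varepsilon\in Q_\varepsilon$ tending to $x$. Form the matrix with entries $h_{Q_\varepsilon}(a)-\langle a,x_\varepsilon\rangle$, where $a$ ranges over the facet normals of $P$. By linear programming duality, it is a sum of $10M$ nonnegative matrices of rank at most one.

These summands are bounded as $\varepsilon\to0$, so the limit matrix is such a sum too. The limit is the slack matrix of $P$, whose nonnegative rank equals $\operatorname{xc}(P)$ by Yannakakis's theorem [10]. ∎

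Since $M\ge m$, arbitrary accuracy below onset takes $\Theta(m+\operatorname{xc}(P))$ neurons. A regular $K$-gon has extension complexity $\Theta(\log K)$ [17]. Given its two Fourier coefficients as evidence, the ring of [1] therefore needs $\Theta(\log K)$ neurons.

### C. Circuits with Accurate Gradients

We now remove the restriction on the gain. Let $\mathcal A$ be binary, and assume without loss of generality that $1/\varepsilon$ is an integer. Put
$$\eta=\varepsilon/10,\qquad\Lambda=4m/\varepsilon,\qquad\varphi(y)=\tfrac{\Lambda}{2}\operatorname{dist}_2(y,P)^2 .$$
The function $\varphi$ is convex, and $0\le\varphi\le2\Lambda m$ on the cube. Its gradient $\Lambda(y-\operatorname{proj}_Py)$ is $\Lambda$-Lipschitz.

We will make the hidden neurons exert approximately the force $-\nabla\varphi$ on $y$. Approximating only the values of $\varphi$ would not suffice, because small ripples could trap the state. In the rest of this section, "polynomial" means bounded by a fixed polynomial in $m/\varepsilon$ and $\mathsf C(B)$, where $B=(m/\varepsilon)^{O(1)}$ is chosen in Lemma 2.

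A *max-circuit* is a recursion
$$v_g=\max(a_g^+,a_g^-),\qquad g=1,\dots,T,$$
in which $a_g^\pm$ are affine functions of $y,v_1,\dots,v_{g-1}$. Minima are obtained by changing signs. Denote the solution by $v^*(y)$ and the output by $F(y)=v_T^*(y)$.

A *selection* $\theta$ assigns to each gate weights $\theta_g^\pm\ge0$ with sum $1$. It defines the linear recursion $v_g=\theta_g^+a_g^++\theta_g^-a_g^-$, which we write as
$$v=J_\theta v+N_\theta y+\text{const}.$$
The gradient of $v_T$ in this recursion is the *formal gradient*
$$G_\theta=N_\theta^\top(I-J_\theta)^{-\top}e_T .$$
The selection is *$\tau$-admissible at $y$* if it gives positive weight only to arguments within $\tau$ of the maximum, evaluated at $v^*(y)$.

The circuit is *$\Omega$-bounded* if $\Omega$ bounds $m$, $T$, and the absolute values of all coefficients and of all entries of $(I-J_\theta)^{-1}$, for every selection. A difference of two maxima is a convex combination of the differences of their arguments. Thus, for every vector $v$,
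$$\|v-v^*(y)\|_\infty\le\Omega^2\max_g\bigl|v_g-\max(a_g^+,a_g^-)(y,v)\bigr| . \tag{8}$$

**Lemma 2 (Gradient circuit).** *There are an $\Omega$-bounded max-circuit and $\tau\in(0,\eta]$, with $\Omega$ and $1/\tau$ polynomial, such that*
$$0\le F(y)-\varphi(y)\le\eta,\qquad\|G_\theta-\nabla\varphi(y)\|_1\le2\eta$$
*for all $y\in[-1,1]^m$ and all selections that are $\tau$-admissible at $y$.*

The proof takes a maximum of local affine models, as in [15]. It uses shifted grids to avoid ambiguous bits, as in [18].

*Proof.* *Grids.* Let $\Delta=\eta/(20\Lambda m^2)$ and $\rho=\Delta/(2m+2)$. For $k=0,\dots,m$, cut every coordinate at the thresholds
$$\mathcal T_k=\Delta\bigl(\mathbb Z+\tfrac{k}{m+1}\bigr)\cap[-2,2],$$
and put $d_k(y)=\min_{i,\,t\in\mathcal T_k}|y_i-t|\le\Delta/2$. Thresholds of different grids are at least $2\rho$ apart. Each coordinate is therefore closer than $\rho$ to at most one grid, so some $k$ has $d_k(y)\ge\rho$.

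*Local models.* On a grid cell, the tangent plane of $\varphi$ at the center has value error at most $\Lambda m\Delta^2/8\le\eta\rho/40$. Its gradient error in $\ell_1$ is at most $\Lambda m\Delta/2\le\eta/2$.

To approximate this plane, project the center $y_0$ onto $P$ by the Frank–Wolfe method. At step $j$, round $B(y_0-p_j)/3$ to an integer vector, call the best-response circuit, and move the iterate $p_j$ a fraction $2/(j+2)$ toward the answer. Rounding costs $O(m/B)$ in each linear subproblem. The standard estimate [19] and strong convexity give
$$\|p_B-\operatorname{proj}_Py_0\|_2^2=O(m/B).$$

Hence, for a suitable $B$ polynomial in $m/\varepsilon$, each grid has a Boolean circuit of polynomial size with the following property. From the signs of the numbers $y_i-t$, which identify a cell, it computes the fixed-point binary coefficients of an affine function $\ell$ satisfying
$$|\ell-\varphi|\le\eta\rho/20,\qquad\|\nabla\ell-\nabla\varphi\|_1\le\eta \tag{9}$$
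on that cell. We express $\ell$ in the basis $\lambda_0=1$, $\lambda_i=y_i+2$. These functions take values in $[1,3]$ on the cube.

*Real-valued evaluation.* Feed the real numbers $y_i-t$ into this Boolean circuit. Interpret AND, OR, and NOT as minimum, maximum, and negation, and the constants as $\pm1$. If $d_k(y)>0$, every wire has the sign of its Boolean value and has absolute value at least $d_k(y)$.

For an output wire $\omega$ that carries a bit of the coefficient of $\lambda_i$, form
$$\max\bigl(0,\min(\lambda_i,16\omega/\rho)\bigr). \tag{10}$$
If $d_k\ge\rho/4$, this equals the bit times $\lambda_i$, and both comparisons have margin at least $1$. Weighting the terms (10) by their place values gives a quantity $\tilde\ell_k$. When $d_k\ge\rho/4$, it equals $\ell$, and its admissible formal gradients equal $\nabla\ell$.

*Combining the grids.* Define
$$F_k=\min\Bigl(\tilde\ell_k+\eta d_k,\ \tfrac{4(2\Lambda m+3)}{\rho}\bigl(d_k-\tfrac\rho2\bigr)\Bigr),\qquad F=\max_kF_k .$$
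If $d_k<\rho/4$, then $F_k<0$. If $\rho/4\le d_k\le3\rho/4$, then (9) applies. In both cases,
$$F_k\le\varphi+0.8\,\eta\rho .$$
If $d_k>3\rho/4$, the first argument of $F_k$ is smaller than the second by at least $1$, and $F_k=\ell+\eta d_k$. A grid with $d_k\ge\rho$ therefore has $F_k\ge\varphi+0.95\,\eta\rho$. These facts give $0\le F-\varphi\le\eta$.

Take $\tau=\eta\rho/(10m)$. The last maximum uses $m$ gates. So $G_\theta$ is a convex combination of formal gradients of terms with $F_k\ge F-m\tau$, and all such terms have $d_k>3\rho/4$. The formal gradient of such a term is $\nabla\ell$ plus $\eta$ times a formal gradient of $d_k$. The latter has $\ell_1$ norm at most $1$, so (9) gives the gradient estimate.

*Boundedness.* An entry of $(I-J_\theta)^{-1}$ is the response of one node to a unit error at another. The error passed on by a gate is at most its largest incoming error times the larger $\ell_1$ norm of the node coefficients in $a_g^\pm$. This factor is at most $1$, except at the inner gates of (10) and the gates $F_k$, where it is polynomial. Every directed path contains at most two exceptional gates. Thus $\Omega$ is polynomial, whatever the depth of the Boolean circuit. ∎

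### D. A Quadratic Energy for the Circuit

**Lemma 3 (Hidden neurons).** *There are a quadratic $q(y,w)$ on $[-1,1]^M$ and $\gamma\in(0,\eta]$, with $M$, the coefficients, and $1/\gamma$ polynomial, such that:*

(a) *$q(y,w)\ge\varphi(y)-\eta$ everywhere on the cube.*

(b) *If $\langle\nabla_wq(y,w),w-w'\rangle\le\gamma$ for all feasible $w'$, then*
$$q(y,w)\le\varphi(y)+2\eta,\qquad\|\nabla_yq(y,w)-\nabla\varphi(y)\|_1\le3\eta .$$

*Proof.* Give each gate of Lemma 2 three variables, $v_g\in[-R,R]$ and $s_g^\pm\in[0,R]$, and collect them in $w$. We choose a polynomial $R$ below. Rescaling these intervals to $[-1,1]$ at the end preserves (a), (b), and the polynomial bounds.

With $r_g^\pm=v_g-a_g^\pm-s_g^\pm$, define
$$\Pi=\sum_g\Bigl(\tfrac12(r_g^+)^2+\tfrac12(r_g^-)^2+s_g^+s_g^-\Bigr),\qquad q=v_T+\Theta\,\Pi . \tag{11}$$
Here $\Theta=C\Omega^6/\tau$ for a large absolute constant $C$.

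*Proof of (a).* We have
$$v_g-\max(a_g^+,a_g^-)=\min(s_g^++r_g^+,\ s_g^-+r_g^-).$$
Since $\min(s_g^+,s_g^-)\le\sqrt\Pi$, this has absolute value at most $3\sqrt\Pi$. By (8),
$$\|v-v^*(y)\|_\infty\le3\Omega^2\sqrt\Pi . \tag{12}$$
Therefore
$$q\ge F-3\Omega^2\sqrt\Pi+\Theta\Pi\ge F-9\Omega^4/(4\Theta)\ge\varphi-\eta .$$

*The outer bounds are inactive.* Assume the hypothesis of (b), and keep $y$ fixed. The part of $\Pi$ that is homogeneous quadratic in $w$ is nonnegative on the box. Hence $\langle\nabla_w\Pi,w\rangle\ge\Pi(w)-\Pi(0)$. Taking $w'=0$ gives
$$\Pi(w)\le\Pi(0)+1+|v_T| .$$
Both $\Pi(0)$ and $v^*(y)$ are polynomially bounded. With (12), this bounds $\Pi$, then $v$, and then $s^\pm$, by a polynomial $R_0$ that does not depend on $R$. Set $R=R_0+2$.

*Passing to exact sign conditions.* Let $\hat w$ be the Euclidean projection of $w-\nabla_wq(w)$ onto the box. The projection inequality gives
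$$\|w-\hat w\|_2^2\le\langle\nabla_wq(w),w-\hat w\rangle\le\gamma .$$
Thus only the constraints $s_g^\pm\ge0$ can be active at $\hat w$. Put
$$\xi=\nabla_wq(\hat w)-\nabla_wq(w)+w-\hat w .$$
Then $\nabla_wq(\hat w)-\xi$ vanishes in the inactive coordinates and is nonnegative in the active ones.

Call a quantity *negligible* if it is bounded by a polynomial times $\sqrt\gamma$. The vector $\xi$ is negligible. We choose $\gamma$ last, as an inverse polynomial small enough for all the estimates below. Until the final step, everything is evaluated at $\hat w$.

*The conditions define a selection.* We have $\partial q/\partial s_g^\pm=\Theta(s_g^\mp-r_g^\pm)$. Setting $\hat r_g^\pm=r_g^\pm+\xi_{s_g^\pm}/\Theta$, we obtain
$$\hat r_g^\pm\le s_g^\mp,\qquad\text{with equality if }s_g^\pm>0 .$$
Put $\mu_g=\hat r_g^++\hat r_g^-$. There are three cases.

1. Exactly one slack is positive, say $s_g^->0=s_g^+$. Then $\hat r_g^-=0$, and we set $\theta_g^+=1$. The opposite case is symmetric.
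2. Both slacks are positive. Then $\hat r_g^\pm=s_g^\mp>0$, so $s_g^\pm\le\mu_g$.
3. Both slacks vanish. Then $\hat r_g^\pm\le0$.

In cases 2 and 3 the two residuals have a common sign. So in all cases there is a selection with $\hat r_g^\pm=\theta_g^\pm\mu_g$. Moreover, $s_g^+s_g^-\le\mu_g^2$.

Differentiating (11) in $v$ and $y$ gives, up to negligible errors,
$$0=e_T+\Theta(I-J_\theta)^\top\mu,\qquad\nabla_yq=-\Theta N_\theta^\top\mu .$$
Since the circuit is $\Omega$-bounded, $\|\mu\|_\infty\le2\Omega/\Theta$, and $\nabla_yq-G_\theta$ is negligible. It follows that $\Pi=O(\Omega^3/\Theta^2)$. By (12),
$$\|v-v^*(y)\|_\infty=O(\Omega^4/\Theta),\qquad q\le F+O(\Omega^4/\Theta). \tag{13}$$

*The selection is admissible.* Suppose that $a_g^+>a_g^-+\tau$ at $v^*(y)$. By (13) and the choice of $\Theta$, at $\hat w$ we have
$$s_g^--s_g^+=a_g^+-a_g^-+r_g^+-r_g^-\ge\tau-O(\Omega^6/\Theta)>|\mu_g| .$$
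This is possible only in case 1 with $s_g^->0$, so $\theta_g^+=1$. The same argument applies with the signs exchanged.

Lemma 2 now bounds $G_\theta-\nabla\varphi$, and (13) bounds $q$. Returning from $\hat w$ to $w$ changes $q$ and $\nabla_yq$ negligibly, which proves (b). ∎

The only nonconvex terms in (11) are the products $s_g^+s_g^-$. Each is a mutual inhibition between two neurons, the basic motif of a two-option decision.

### E. Efficient Realization of Best Response

**Theorem 2 (Size with unrestricted gain).** *Let $\mathcal A$ be binary, and let Assumption 1 hold.*

(i) *For every $\varepsilon$, a symmetric network $\varepsilon$-realizes best response with size, weights, and settling time polynomial in $m/\varepsilon$ and $\mathsf C(B)$, where $B$ is polynomial in $m/\varepsilon$. The settling guarantee holds even if each neuron's input has a measurable time-varying disturbance of absolute value at most $1$.*

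(ii) *A family of binary action sets has, for every $\varepsilon$, realizations with size, weights, and settling time polynomial in $m/\varepsilon$ if and only if $\mathsf C(B)$ is bounded by a polynomial in $m$ and $B$.*

*Proof.* (i) Apply (3) to the quadratic of Lemma 3, with $\beta=2M/\gamma$. Put $V=q_u+h(u)$. We show that
$$\operatorname{gap}_u(z)\le\gamma\ \Longrightarrow\ V(z)\le9\eta\ \Longrightarrow\ y\text{ satisfies (1)}. \tag{14}$$

If $\operatorname{gap}_u(z)\le\gamma$, then Lemma 3(b) applies. For a best action $x^\star$, convexity of $\varphi$ gives
$$\varphi(y)-\langle u,y\rangle+h(u)\le\langle\nabla\varphi(y)-u,\ y-x^\star\rangle\le\gamma+6\eta\le7\eta .$$
Since $q\le\varphi+2\eta$, we get $V\le9\eta$.

If $V\le9\eta$, then Lemma 3(a) gives
$$\varphi(y)+h(u)-\langle u,y\rangle\le\varepsilon .$$
This implies the second inequality of (1). With $d=\operatorname{dist}_1(y,P)$, we have $\varphi(y)\ge2d^2/\varepsilon$ and $h(u)-\langle u,y\rangle\ge-d$. Thus $2d^2/\varepsilon\le d+\varepsilon$, which forces $d\le\varepsilon$. This proves (14).

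By (14) and Lemma 1, $\dot V\le-\gamma/2$ whenever $V>9\eta$. Since $V$ is polynomially bounded on the cube, every trajectory enters $\{V\le9\eta\}$ in polynomial time and stays there.

(ii) Sufficiency is (i). For necessity, let $u$ be an integer vector with $\|u\|_\infty\le B+1$. Run the network of accuracy $\varepsilon=1/(10(B+1))$ from $z=0$ on the evidence $u/(B+1)$. At the settling time, $\langle u,y\rangle$ is within $1/10$ of the integer $h(u)$.

This state can be computed by a polynomial-size circuit. The Lipschitz constant and the time horizon are polynomial, so by Grönwall's inequality polynomially many bits of the weights and the state suffice. The vector field is holomorphic and bounded on a complex neighborhood of the cube of inverse-polynomial width. Polynomially many Taylor steps of polynomial order therefore reach this precision; see also [20].

Finally, let $\|u\|_\infty\le B$. Some best action begins with the signs $\sigma_1,\dots,\sigma_k$ exactly when
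$$h\bigl(u+(\sigma_1,\dots,\sigma_k,0,\dots,0)\bigr)=h(u)+k .$$
So $m+1$ evaluations of $h$ determine a best action. ∎

## IV. A Matching Game Analysis

Suppose that an agent schedules links among $n$ sites, each of which can serve one link at a time. Its resources are the $m=\binom n2$ edges of the complete graph. Its actions are the sign vectors of matchings.

Let $P_n$ be the matching polytope in $0/1$ coordinates. We use two published results.

- **Edmonds [21].** A maximum-weight matching can be found in polynomial time. The polytope $P_n$ is defined by nonnegativity, the degree inequalities, and the inequalities $\sum_{e\subset U}x_e\le(|U|-1)/2$ for odd vertex sets $U$.
- **Braun and Pokutta [12], extending Rothvoss [11].** There is $c_0>0$ such that, for large even $n$, every polytope $Q'$ with $P_n\subset Q'\subset(1+\frac1{2n})P_n$ has $\operatorname{xc}(Q')\ge2^{c_0n}$.

**Theorem 3 (Exponential separation).** *There is $c_1>0$ such that the following hold for matchings, for all large even $n$, under Assumption 1 and with $\varepsilon=c_1/n$.*

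(i) *Every network below onset that $\varepsilon$-realizes best response has at least $2^{c_1n}$ neurons, whatever its weights and settling time.*

(ii) *A symmetric network above onset $\varepsilon$-realizes best response with size, weights, and settling time $n^{O(1)}$.*

*Proof.* Two matchings differ in at most $n$ edges, so $D\le2n+2$. Choose $\kappa>0$ so that, for large $n$, at most $2^{c_0n/2}$ vertex sets have size at most $\kappa n$.

Suppose that a network below onset with $M$ neurons $\varepsilon$-realizes best response. For small enough $c_1$, Theorem 1(ii) gives a polytope $Q$ with $\operatorname{xc}(Q)=O(M\log2M)$ that, in $0/1$ coordinates, is within $\ell_1$ Hausdorff distance $\kappa/16$ of $P_n$.

Add to $Q$ the $\ell_1$ ball of radius $\kappa/16$. Then impose nonnegativity, the degree inequalities, and the odd-set inequalities with $|U|\le\kappa n$. The resulting polytope $Q'$ contains $P_n$. For an odd set with $|U|>\kappa n$ and large $n$, every $x\in Q'$ satisfies
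$$\sum_{e\subset U}x_e\le\frac{|U|-1}2+\frac\kappa8\le\Bigl(1+\frac1{2n}\Bigr)\frac{|U|-1}2 .$$
Thus $Q'\subset(1+\frac1{2n})P_n$. The $\ell_1$ ball has $2m$ vertices, so
$$2^{c_0n}\le\operatorname{xc}(Q')\le O(M\log2M)+O(n^2)+2^{c_0n/2}.$$
This proves (i), after decreasing $c_1$ if necessary.

Edmonds's algorithm and Theorem 2 give the polynomial network in (ii). By (i), it is above onset. ∎

We next let $N$ agents with binary action sets interact. Assume that the game has an exact potential $W$ that extends to $([-1,1]^m)^N$, is affine in each agent's vector, and has all partial derivatives in $[-1,1]$. Agent $i$ receives the evidence
$$u_i=\nabla_{y_i}W(y_1,\dots,y_N),$$
which depends only on the current analog outputs of the other agents.

Every congestion game with resource rewards in $[-1,1]$ has this form, including games in which agents compete for the links of their matchings. One takes the multilinear extension of Rosenthal's potential [22]. Then $2u_{ie}$ is the expected reward of resource $e$ when each other agent $j$ uses it independently with probability $(1+y_{je})/2$. After rescaling, the coverage game of [1] also has this form, with one feature per sector.

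**Proposition 1 (Simultaneous play).** *Let all agents run their undisturbed networks from Theorem 2(i) simultaneously, from any states in the open cubes. Outside a set of times of total length at most $N$ times a polynomial in $m/\varepsilon$ and $\max_i\mathsf C_i(B)$, every $y_i$ is an $\varepsilon$-best response to $u_i$. At all such times, each $y_i$ is within $\ell_1$ distance $\varepsilon$ of agent $i$'s mean action in a common mixed $(2N+1)\varepsilon$-Nash equilibrium.*

*Proof.* Use the Hopfield energy [23]
$$\mathcal E=\sum_i\Bigl(q_i(z_i)+\frac1{\beta_i}\sum_j\int_0^{z_{ij}}\operatorname{artanh}s\,ds\Bigr)-W(y).$$
By (2) and (3),
$$\beta_i\nabla_{z_i}\mathcal E=\operatorname{artanh}z_i-\operatorname{artanh}(z_i+\dot z_i).$$
Since $\operatorname{artanh}$ has slope at least $1$, we get $\dot{\mathcal E}\le-\sum_i\|\dot z_i\|_2^2/\beta_i$.

Suppose that $y_i$ is not an $\varepsilon$-best response. Then (14) and Lemma 1 give $\langle\nabla q_{i,u_i},\dot z_i\rangle\le-\gamma_i/2$. The gradient is polynomially bounded, so $\mathcal E$ decreases at an inverse-polynomial rate at least. The range of $\mathcal E$ is at most $N$ times a polynomial, which bounds the total length of these times.

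At any other time, choose $p_i\in\operatorname{conv}\mathcal A_i$ with $\|p_i-y_i\|_1\le\varepsilon$, and take independent mixed actions with these means. Their expected potential is $W(p)$. Since $W$ is $1$-Lipschitz in $\ell_1$, the gain from a deviation to $x_i$ is
$$W(x_i,p_{-i})-W(p)\le\langle u_i,x_i-y_i\rangle+2N\varepsilon\le(2N+1)\varepsilon .\qquad∎$$

## V. Conclusion

The onset gain of neuromorphic decision dynamics is also a threshold of computational power. Below it, the size of a best-response network is governed by extension complexity. Above it, every binary action set with efficient best-response circuits has a small symmetric network that settles quickly from any state. Matchings separate the two regimes exponentially, although the input-output behavior required is monotone.

The lower bounds use Assumption 1 and the analog accuracy requirement (1). They do not cover separate output neurons or outputs that are correct only in sign. They show that gain above onset is necessary, but they do not show that the output must be multistable. The polynomials in Theorem 2 have high degree, and near a tie its networks may report a mixture of good actions. Finding smaller networks that also commit to a single action with hysteresis remains open.
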